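# Multipole Rigidity: Recovering Pairwise Correlations from Higher-Order Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data should retain the higher-order correlations of its source. For the multipole measure, d'Hondt, Punter and Papapetrou observe that copying the pairwise correlation matrix is enough. We ask whether there is any other way. For generic data on $n$ features and any single order $3\le k\le n-3$, there is none: the $k$-th order multipoles determine all pairwise correlations, up to changing the signs of features. An explicit list of $\binom n2+1$ multipoles suffices, and every squared correlation is a rational function of them. Even the sorted list of all $k$-th order values, with no record of which features produced which value, determines the correlation matrix up to signs and a renaming of features. The range of $k$ and the count $\binom n2+1$ are both sharp.

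## 1 Introduction

The *multipole correlation* of a group of features measures how close they are to being linearly dependent [1]. It is a function of their pairwise correlations. The Generative Correlation Manifolds (GCM) method [2] rests on this fact: a generator that reproduces the correlation matrix also reproduces the multipoles of every order.

That is a sufficient condition, and it discloses every pairwise correlation. A data owner might prefer to keep the multipoles of, say, all triples while altering some sensitive pairwise relationships. There appears to be room for this. The multipole of $k$ features is one number summarizing $\binom k2$ correlations, and many correlation matrices on those features share it.

We show that this room disappears once there are three more features than the order. The condition used by GCM is then necessary as well as sufficient, up to signs, for almost every source.

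## 2 Related Work

**Inverse Spectral Problems.** The closest result we know is due to Maciążek and Smilansky [3]. They recover a symmetric matrix from the *full* spectra of its nested principal submatrices of sizes $1,\dots,n$, together with additional sign data. Reconstruction from extreme eigenvalues has been studied for sparse patterns such as unicyclic graphs, using both ends of the spectrum of every leading submatrix [4]. A parallel literature recovers matrices from principal minors [5, 6]. These reconstructions all start from submatrices of sizes one and two, which expose individual entries. Our data contains no such starting point.

**Generic Rigidity.** Rigidity theory asks when distances determine a generic point configuration, and we borrow three ideas from it. Comparing the algebraic closures of two solutions follows Jackson, Jordán and Szabadka [7]. Our lower bound adapts the mod-two degree argument of Gortler, Healy and Thurston [8]. The question about unlabeled values is modeled on Boutin and Kemper [9] and on Gortler, Theran and Thurston [10].

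**Our Contribution.** We recover a dense matrix from *one* eigenvalue per submatrix, with all submatrices of *one* size and no sign data. We find exactly which sizes work and how many values are needed, and we show that the complete list needs no labels. The main tool is a Galois-theoretic independence property of the spectra of overlapping submatrices.

## 3 The Challenge of Inverting Higher-Order Correlations

**Pairwise Correlation:** Let $C=(c_{ij})$ be the correlation matrix of the features $[n]=\{1,\dots,n\}$. It has $d=\binom n2$ free entries.

**Higher-Order Correlation:** For a *group* $S\subseteq[n]$ with principal submatrix $C_S$, the multipole is [1]
$$\mathrm{MP}_C(S)=1-\lambda_{\min}(C_S).$$
Its *order* is $|S|$.

Two ambiguities are unavoidable. First, negating a feature changes no multipole. We write $C'\sim C$ if $C'=\Sigma C\Sigma$ for a diagonal matrix $\Sigma$ with entries $\pm1$. When no entry vanishes, the class of $C$ is determined by the squares $c_{ij}^2$ and the triangle products $c_{ij}c_{jl}c_{li}$. Indeed, its representative with positive first row satisfies
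$$c_{1j}=\sqrt{c_{1j}^2},\qquad c_{ij}=\frac{c_{1i}c_{ij}c_{j1}}{c_{1i}\,c_{1j}}.\tag{1}$$

Second, special matrices can hide much more. If $R$ is any correlation matrix of rank less than $k$ and $0<s\le1$, then every $k$-th order multipole of $(1-s)I+sR$ equals $s$. We therefore consider *generic* matrices, whose $d$ entries are algebraically independent over $\mathbb Q$. Almost every correlation matrix is generic.

## 4 Methodology: Multipole Rigidity

**Problem Formulation.** The source has a generic correlation matrix $C$. The synthetic data has an arbitrary $n\times n$ correlation matrix $C'$, which may be singular or chosen with knowledge of $C$.

**Objective.** Decide when agreement of multipoles of one order $k\ge3$ forces $C'\sim C$.

**Intuition.** An eigenvalue of $C_S$ is an algebraic function with $k$ branches. These branches can be permuted without moving the eigenvalues of any other group. So if $C'_S$ depends on $C$ in a simple enough way and shares one eigenvalue with $C_S$, it must share all of them. Traces then identify individual entries. We arrange the groups in a chain along which this argument propagates, and one extra group starts it.

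**Theoretical Foundation.** The family $\mathcal F_{n,k}$ in the following theorem is constructed under *Process* below.

**Theorem 1 (Recovery).** *Let $3\le k\le n-3$ and let $C$ be generic.*

*(a) If $\mathrm{MP}_{C'}=\mathrm{MP}_C$ on the $d+1$ groups of size $k$ in $\mathcal F_{n,k}$, then $C'\sim C$.*

*(b) The squares and triangle products of $C$ are fixed rational functions, over $\mathbb Q$, of these $d+1$ multipoles. There is a constant $\kappa(C)$ such that every $C'$ satisfies*
$$\min_\Sigma\|C'-\Sigma C\Sigma\|\le\kappa(C)\max_{S\in\mathcal F_{n,k}}|\mathrm{MP}_{C'}(S)-\mathrm{MP}_C(S)|.$$
*Parts (a) and (b) extend to all $C$ outside one algebraic hypersurface.*

*(c) If the $k$-th order multipoles of $C'$ and $C$ agree as multisets, then $C'\sim C$ after a permutation of the features.*

**Theorem 2 (Sharpness).** *Let $n\ge3$, let $C$ be generic, and let $\mathcal H$ be any family of groups of sizes at least two.*

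*(a) If $|\mathcal H|<d$, infinitely many inequivalent correlation matrices have the same multipoles as $C$ on $\mathcal H$.*

*(b) If $|\mathcal H|=d$ and these multipoles are below $1/(n-1)$, some correlation matrix $C'\not\sim C$ has the same multipoles on $\mathcal H$. If $\mathcal H$ consists of all groups of size $n-2\ge3$, the bound can be relaxed to $(n-3)/(n-1)$.*

Theorem 1(a) is proved in Appendix A, parts (b) and (c) in Appendix B, and Theorem 2 in Appendix C. Together they show that **the multipoles of order $k\ge3$ determine almost every correlation matrix up to signs if and only if $k\le n-3$.**

The labeled result also covers datasets with far fewer rows than features.

**Corollary 3.** *Let $3\le k\le n-3$, and let a dataset with $m\ge k+4$ rows be drawn from a density on $\mathbb R^{m\times n}$. Almost surely, its $k$-th order multipoles determine its correlation matrix up to signs.*

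*Proof.* The correlation matrix of $k+3$ columns is an analytic function on the connected set where no column is constant. Since $m-1\ge k+3$, it attains every positive definite correlation matrix. It is therefore generic almost surely. Apply Theorem 1(a) to every set of $k+3$ features and use (1). ∎

**Process.** The family $\mathcal F_{n,k}$ is built from *blocks*, in the following order.

1. *Base.* One block consists of all $k$-subsets of $[k+2]$. It introduces the pairs inside $[k+2]$.
2. *Stages.* For $v=k+3,\dots,n$:
   - One block consists of the $k$ *anchors* $Q_{v,u}=\{v\}\cup([k]\setminus\{u\})$, $u\in[k]$. It introduces the pairs $vu$ with $u\le k$.
   - For $j=k+1,\dots,v-1$, one block consists of the *window* $W_{v,j}=\{v\}\cup\{j-k+2,\dots,j\}$. It introduces the pair $vj$.
3. *Close.* After the last block, add the group $S^*=[k-2]\cup\{n-1,n\}$.

Each block has as many groups as new pairs, so $|\mathcal F_{n,k}|=d+1$. For $n=6$ and $k=3$, the family consists of the ten triples in $[5]$ together with $236,136,126,346,456,156$.

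**Computational Complexity.** For fixed $k$, apply Theorem 1(b) to a set of $k+3$ features containing $\{1,i,j\}$, for each pair $ij$. By (1), this recovers $C$ from $O(n^2)$ labeled multipoles with $O(n^2)$ arithmetic operations and square roots. We do not bound the size of the formulas in terms of $k$, or the constant $\kappa(C)$.

## 5 Use Cases and Applications

- **Privacy Limits:** For generic data and $3\le k\le n-3$, no generator can preserve all $k$-th order multipoles exactly while changing the magnitude of a pairwise correlation. Removing the labels from a published list of these multipoles hides only the names of the features.
- **Generator Validation:** Under the same conditions, exact agreement at order $k$ implies agreement at every order, lower or higher.
- **Other Spectral Summaries:** The proof of Theorem 1 does not use minimality of the eigenvalue. The theorem holds equally for the variance explained by the first principal component of each group.

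## 6 Call for Further Work

- **Conditioning:** How large is $\kappa(C)$ for typical data? This governs how much noise is needed to hide a correlation.
- **Very Few Rows:** With $m\le k$ rows, all $k$-th order multipoles equal one. Corollary 3 leaves the cases $m=k+1,k+2,k+3$.
- **Other Families:** Which families of groups determine a generic matrix?

## 7 Conclusion

For generic data, the multipoles of any one order between $3$ and $n-3$ carry the same information as the pairwise correlations taken up to signs of features. A generator that preserves either one preserves the other.

## A Formal Proof: Recovery from One Eigenvalue per Group

### A.1 Theorem

Call a matrix *hollow* if it is symmetric with zero diagonal.

**Theorem A.** *Let $3\le k\le n-3$. Let $A,B$ be complex hollow $n\times n$ matrices with $A$ generic. If $A_S$ and $B_S$ have a common eigenvalue for every $S\in\mathcal F_{n,k}$, then $B\sim A$.*

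Theorem 1(a) is the case $A=C-I$, $B=C'-I$.

### A.2 Definitions

In Appendices A and B, groups have size $k$, and $e,f$ denote pairs.

- Write $p_S(t)=\det(tI-A_S)$ and $q_S(t)=\det(tI-B_S)$. A group is *matched* if these polynomials share a root.
- $K_e\subset\mathbb C$ is the algebraic closure of $\mathbb Q(a_f:f\ne e)$. Thus $a_e$ is transcendental over $K_e$.
- For $e\subset S$, the field $M_{S,e}$ is generated by $K_e$, $a_e$, and all eigenvalues of $A_T$ for all groups $T\ne S$.
- A pair $e\subset S$ is *isolated in $S$* if $S$ is matched and $b_f\in K_e$ for every other pair $f\subset S$.
- A pair $e$ is *recovered* if $b_e=\pm a_e$. In that case $b_e\in K_f$ for all $f\ne e$.
- For a triple $\tau$, let $a_\tau$ be the product of its three entries. Then
$$\operatorname{tr}A_S^2=2\sum_{e\subset S}a_e^2,\qquad\operatorname{tr}A_S^3=6\sum_{\tau\subseteq S}a_\tau.\tag{2}$$

Generic hollow matrices have simple spectrum, because the adjacency matrix of a path does.

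### A.3 Lemmas

**Lemma 1 (Independent Spectra).** *For $e\subset S$, the Galois group of $p_S$ over $M_{S,e}$ is the symmetric group $\mathfrak S_k$.*

*Proof.* Let $G$ be the Galois group of $p_S$ over $\mathbb Q(A)$. The extension $M_{S,e}/\mathbb Q(A)$ is Galois, so the group we seek is normal in $G$. It suffices to show that $G$ contains the alternating group $\mathfrak A_k$ and that the discriminant of $p_S$ is not a square in $M_{S,e}$. Then $G=\mathfrak S_k$, and a normal subgroup of $\mathfrak S_k$ containing an odd permutation is all of $\mathfrak S_k$.

*The alternating group.* Write $S=R\cup\{v\}$, and let $L$ be the algebraic closure of the field generated by the entries not involving $v$. The matrix $A_R$ has distinct eigenvalues $\mu_j$, so it is orthogonally diagonalizable over $L$. Hence
$$p_S(t)=p_R(t)\Big(t-\sum_{j=1}^{k-1}\frac{\beta_j^2}{t-\mu_j}\Big),\tag{3}$$
where the $\beta_j$ are independent $L$-linear forms in $(a_{vu})_{u\in R}$. The polynomials $p_R/(t-\mu_j)$ are a basis of the polynomials of degree at most $k-2$. So over $L(\beta_1^2,\dots,\beta_{k-1}^2)$, $p_S$ is the general monic polynomial with root sum zero, and it has group $\mathfrak S_k$. Adjoining the $\beta_j$ is an abelian extension, after which the group still contains $\mathfrak A_k$. Adjoining the independent transcendentals $a_{vu}$, $u\notin S$, changes nothing and gives a field containing $\mathbb Q(A)$. Thus $G\supseteq\mathfrak A_k$.

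*A special point.* Regard the discriminants $\Delta_T$ of the $p_T$ as polynomials over $\mathbb Q$ in the entries. Choose a triple $\tau$ with $e\subset\tau\subseteq S$. Define a real hollow matrix $A^0$ with entries $1$ inside $\tau$, entries $0$ between $\tau$ and $S\setminus\tau$, and algebraically independent entries elsewhere. The block on $\tau$ has spectrum $2,-1,-1$, and its proper principal submatrices have simple spectrum. Every principal submatrix on $S\setminus\tau$ has simple spectrum avoiding $2$ and $-1$. So all principal submatrices of $A^0_S$ have eigenvalue multiplicities at most two.

Bordering such a matrix by a real column that is orthogonal to no eigenspace makes its spectrum simple. Indeed, in (3) each old multiplicity drops by one, and the bracket contributes new simple roots. For a group $T\ne S$, the matrix $A^0_T$ arises from $A^0_{S\cap T}$ by one or more generic borderings. Hence $\Delta_T(A^0)\ne0$.

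*The discriminant.* Replace the entries of $A^0$ on $\tau$ by $(a,b,c)=(1+x,1+y,1)$, with $a$ at position $e$. On this plane, $\Delta_S$ is a factor that is nonzero at the origin times
$$4(a^2+b^2+c^2)^3-108a^2b^2c^2=144(x^2-xy+y^2)+\text{higher-order terms}.$$
This quadratic form is not a constant times a square. Therefore some irreducible factor $\delta$ of odd multiplicity in $\Delta_S$ vanishes at $A^0$. It involves $a_e$, since otherwise $\Delta_S$ would vanish on the line $y=0$. It divides no $\Delta_T$ with $T\ne S$, since $\Delta_T(A^0)\ne0$.

Let $\alpha\in K_e$ be a root of $\delta$ as a polynomial in $a_e$. By Gauss's lemma, $\alpha$ is a root of odd multiplicity of $\Delta_S$ and a root of no other $\Delta_T$. By Hensel's lemma, every $p_T$ with $T\ne S$ splits over the Laurent series field $K_e((a_e-\alpha))$. So $M_{S,e}$ embeds in that field over $K_e(a_e)$. There $\Delta_S$ has odd valuation and is not a square. ∎

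Two consequences will be used repeatedly.

- **(G1)** $p_S$ is irreducible over every extension of $M_{S,e}$ of degree at most two, because $\mathfrak A_k$ is transitive for $k\ge3$. So if $S$ is matched and $B_S$ has entries in such an extension, then $q_S=p_S$.
- **(G2)** Any two choices of one eigenvalue for each group are conjugate over $\mathbb Q(A)$, because the choices can be changed one group at a time.

**Lemma 2 (Square Families).** *Let a family $\mathcal H$ of groups cover the set of pairs $E$, and suppose its group–pair incidence matrix is square and invertible. Then any choice of eigenvalues $\lambda_S$ of $A_S$, $S\in\mathcal H$, is algebraically independent. If all groups in $\mathcal H$ are matched, each $b_e$ with $e\in E$ is algebraic over $\mathbb Q(a_f:f\in E)$.*

*Proof.* Extend the derivations $\partial/\partial a_e$ to the algebraic closure of $\mathbb Q(A)$. By (2),
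$$\sum_{\lambda:\,p_S(\lambda)=0}\lambda\,\nabla\lambda=(2a_e\mathbf 1_{e\subset S})_e .$$
The right-hand sides are linearly independent for $S\in\mathcal H$. Expanding their exterior product shows that some choice of eigenvalues has independent gradients, and is thus algebraically independent. By (G2), every choice is.

Now choose eigenvalues shared with $B$. These $|E|$ independent numbers are algebraic over both $\mathbb Q(a_e:e\in E)$ and $\mathbb Q(b_e:e\in E)$. Both fields have transcendence degree at most $|E|$, so both have the same algebraic closure as $\mathbb Q(\lambda_S:S\in\mathcal H)$. ∎

**Lemma 3 (One Entry).** *Let $e$ be isolated in $S$, with shared eigenvalue $\lambda$.*

*(i) $b_e$ has degree at most two over the field generated by $\lambda$ and the other entries of $B_S$.*

*(ii) $e$ is recovered if and only if $q_S=p_S$.*

*(iii) If $e$ is also isolated in a group $T\ne S$, then $e$ is recovered.*

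*Proof.* (i) The equation $q_S(\lambda)=0$ is quadratic in $b_e$ with leading coefficient $-q_{S\setminus e}(\lambda)$. This is nonzero, because the roots of $q_{S\setminus e}$ lie in $K_e$, while $\lambda\notin K_e$ by Lemma 1.

(ii) If $e$ is recovered, (G1) gives $q_S=p_S$. Conversely, suppose $q_S=p_S$ and write $e=ij$. By (2),
$$b_e^2-a_e^2\in K_e,\qquad\gamma'b_e-\gamma a_e\in K_e,$$
where $\gamma=\sum_{u\in S\setminus e}a_{iu}a_{ju}\ne0$ and $\gamma'\in K_e$ is the same sum for $B$. Since $a_e\notin K_e$, we have $\gamma'\ne0$, so $b_e=\alpha a_e+\beta$ with $\alpha,\beta\in K_e$. The first relation then forces $\alpha^2=1$ and $\beta=0$.

(iii) Part (i), applied to $T$, shows that $b_e$ has degree at most two over $M_{S,e}$. Apply (G1) and (ii). ∎

**Lemma 4 (Two Entries).** *Let $|P|=k-2$ and $z\in P$, and let $v,i,j\notin P$ be distinct. Suppose the groups*
$$P\cup\{v,i\},\qquad P\cup\{v,j\},\qquad(P\setminus\{z\})\cup\{v,i,j\}$$
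*are matched, and $b_f\in K_{vi}\cap K_{vj}$ for all pairs $f\subset P\cup\{v,i,j\}$ other than $vi,vj$. Then $vi$ and $vj$ are recovered.*

*Proof.* The pair $vi$ is isolated in the first group, and $vj$ in the second. The eigenvalues of $A$ on the second group lie in $K_{vi}$, so Lemma 3(i) gives $b_{vj}\in K_{vi}$. Hence $vi$ is also isolated in the third group, and it is recovered by Lemma 3(iii). The argument for $vj$ is symmetric. ∎

### A.4 Main Proof

#### Step 1: Ordering the Dependencies

Consider any initial segment of the blocks of $\mathcal F_{n,k}$. Its incidence matrix is square and block triangular. The diagonal blocks are invertible:

- For the base, index each group by its complementary pair in $[k+2]$. This gives the adjacency matrix of the Kneser graph $K(k+2,2)$, with eigenvalues $\binom k2$, $1-k$ and $1$.
- For anchors, the block is $J-I$, where $J$ is the $k\times k$ all-ones matrix.
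- For a window, the block is $(1)$.

By Lemma 2, each $b_f$ is algebraic over the entries of $A$ introduced up to and including its own block. In particular,
$$b_f\in K_e\quad\text{whenever $e$ is introduced in a later block than $f$.}\tag{4}$$
So the last pair $\{n-1,n\}$ is isolated in both $W_{n,n-1}$ and $S^*$. These groups differ, as only $S^*$ contains $1$. By Lemma 3(iii), the last pair is recovered.

#### Step 2: Recovering One Stage

Fix $v\ge k+3$ and suppose $\{v-1,v\}$ is recovered. We show that every pair inside a group of stage $v$ is recovered.

Write $x_u=a_{vu}$ and $y_u=b_{vu}$ for $u<v$. Let $L$ be the algebraic closure of $\mathbb Q(a_f:f\subset[v-1])$. By Step 1, $L$ contains all $b_f$ with $f\subset[v-1]$. The $x_u$ are algebraically independent over $L$.

*Windows.* Suppose $vj$ is recovered, where $k<j<v$. By (4) it is isolated in $W_{v,j}$, so $q=p$ on this window by Lemma 3(ii). If $j\ge k+2$, the pair $\{v,j-1\}$ is also isolated in $W_{v,j}$, because $vj$ is recovered and all remaining pairs come from earlier blocks. By Lemma 3(ii), it is recovered too. Descending from $j=v-1$, we obtain $y_j=\pm x_j$ for all $j>k$, and $q=p$ on every window.

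*The first window.* Let $P=\{3,\dots,k\}$, so that $W_{v,k+1}=P\cup\{k+1,v\}$. Let $c=(a_{u,k+1})_{u\in P}$ and $c'=(b_{u,k+1})_{u\in P}$. By (4), the equality $p=q$ on this window is a polynomial identity in $x_{k+1}$ over $K_{\{v,k+1\}}$. Comparing its linear terms gives
$$c^{\mathsf T}\operatorname{adj}(tI-A_P)\,x_P=\pm\,c'^{\mathsf T}\operatorname{adj}(tI-B_P)\,y_P.$$
The vector $c$ is cyclic for $A_P$, since $A_P$ has simple spectrum and $c$ is generic over its entries. If $c^{\mathsf T}\operatorname{adj}(tI-A_P)\xi$ vanishes identically, expanding the resolvent gives $c^{\mathsf T}A_P^r\xi=0$ for all $r$, so $\xi=0$. Thus the map $\xi\mapsto c^{\mathsf T}\operatorname{adj}(tI-A_P)\xi$ is injective, and $x_P=\Lambda y_P$ for a square matrix $\Lambda$ over $L$. The coordinates of $x_P$ are linearly independent over $L$, so $\Lambda$ is invertible. Hence $y_3,\dots,y_k$ are $L$-linear forms in $x_3,\dots,x_k$.

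*Anchors.* Lemma 4 now applies to this $P$ with $(i,j,z)=(1,2,3)$. Its three groups are $Q_{v,2},Q_{v,1},Q_{v,3}$. It gives $y_1=\pm x_1$ and $y_2=\pm x_2$. So every $y_u$ is an $L$-linear form in $x$, and (G1) gives $q=p$ on every group of stage $v$.

The first identity in (2), applied to the anchors, yields
$$\sum_{w\in[k]\setminus\{u\}}(y_w^2-x_w^2)\in L\qquad(u\in[k]).$$
Since $J-I$ is invertible, each $y_w^2-x_w^2$ lies in $L$. It is also a quadratic form in $x$, so it is zero. Thus $y_w=\sigma_wx_w$ with $\sigma_w=\pm1$, for all $w<v$. Finally, compare coefficients of $x_ux_w$ in the second identity of (2). This gives $b_{uw}=\sigma_u\sigma_wa_{uw}$ whenever $u,w<v$ lie in a common group of stage $v$, which proves the claim.

The window $W_{v,v-1}$ contains $\{v-2,v-1\}$. We may therefore apply the claim successively to $v=n,n-1,\dots,k+3$.

#### Step 3: Recovering the Base

All pairs not inside $[k+2]$ are now recovered. Stage $k+3$ also recovers the pairs inside $[k]$, inside $\{3,\dots,k+1\}$, and inside $\{4,\dots,k+2\}$. Five pairs remain, and every group in $[k+2]$ is matched.

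Apply Lemma 4 with $v=k+1$, $P=\{3,\dots,k\}$ and $(i,j)=(1,2)$. Then apply it with $v=k+2$ and $P=\{4,\dots,k+1\}$, for $(i,j)=(1,2)$ and $(1,3)$. This recovers all five.

#### Step 4: Aligning the Signs

We have $b_e=\sigma_ea_e$ with $\sigma_e=\pm1$ for all $e$. By (G1), $q_S=p_S$ for every $S\in\mathcal F_{n,k}$. By (2), $\sigma_{ij}\sigma_{jl}\sigma_{li}=1$ for every triple inside such a group. After changing the signs of features, we may therefore assume $\sigma=1$ on $[k+2]$.

Suppose $\sigma=1$ on $[v-1]$. Any two consecutive elements of $[v-1]$ lie in a common group of stage $v$, so $\sigma_{vu}$ is the same for all $u<v$. Negating feature $v$ if necessary gives $\sigma=1$ on $[v]$. By induction, $B\sim A$. ∎

## B Formal Proof: Rational Formulas and Unlabeled Values

Let $A=C-I$, $B=C'-I$, and $\lambda_S=\lambda_{\min}(A_S)=-\mathrm{MP}_C(S)$.

### B.1 Proof of Theorem 1(b)

Write $\lambda=(\lambda_S)_{S\in\mathcal F_{n,k}}$. If an automorphism $\phi$ of $\mathbb C$ fixes $\lambda$, then $\phi(A)\sim A$ by Theorem A. The fixed field of all such $\phi$ is $\mathbb Q(\lambda)$. Consequently:

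**(R)** *Every polynomial in $\mathbb Q[A]$ that is invariant under sign changes of features lies in $\mathbb Q(\lambda)$.*

In particular, each square or triangle product $F$ satisfies
$$g(\lambda)F(A)=h_F(\lambda),\qquad g(\lambda)\ne0,\tag{5}$$
for polynomials $g,h_F$ over $\mathbb Q$, with $g$ common to all $F$. By (G2), any generic matrix with any choice of eigenvalues is the image of $(A,\lambda)$ under a field isomorphism. So (5) holds for all of them. By continuity, the equality in (5) holds for every real hollow matrix and its least eigenvalues.

The product of $g(\lambda)$ over all choices of eigenvalues is symmetric in each spectrum, and hence is a nonzero polynomial in $A$. Multiply it by $\prod_ea_e$ to define the exceptional hypersurface.

Outside this hypersurface, (5) and (1) express the representative of $C$ with positive first row as a function of $\lambda$ that is smooth near $\lambda$. The same function gives the representative of every $C'$ whose multipoles are close enough to those of $C$. This proves the inequality for small differences. For larger differences it follows by increasing $\kappa(C)$, since correlations are bounded. ∎

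### B.2 Proof of Theorem 1(c)

#### Step 1: Recovering Whole Spectra

Choose a bijection $\pi$ of the groups with $\lambda_S=\lambda_{\min}(B_{\pi S})$. By Lemma 2 and Step 1 of A.4, $d$ of these numbers are algebraically independent. Hence $B$ is generic as well.

Fix $S$. Since $\binom nk\ge\binom n3>d+1$, some relabeled copy of $\mathcal F_{n,k}$ avoids $S$. By (R), the field $\mathbb Q(\lambda_T:T\ne S)$ contains the coefficients of $p_S$. This field lies in $M_{S,e}$, so Lemma 1 shows that $p_S$ is the minimal polynomial of $\lambda_S$ over it. The same argument applied to $B$ identifies this minimal polynomial as $q_{\pi S}$. Therefore $q_{\pi S}=p_S$, and (2) gives
$$\sum_{e\subset\pi S}b_e^2=\sum_{e\subset S}a_e^2,\qquad\sum_{\tau\subseteq\pi S}b_\tau=\sum_{\tau\subseteq S}a_\tau.\tag{6}$$

#### Step 2: Recovering the Labels

The inclusion matrix of $r$-subsets in $k$-subsets of $[n]$ has rank $\binom nr$ when $r\le k\le n-r$ [11]. Apply this to (6) with $r=2$ and $r=3$. Each $b_e^2$ is then a rational linear form in the $a_f^2$, and each $b_\tau$ is a rational linear form in the triangle products $a_\rho$.

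The square $b_\tau^2$ is a product of three $b_e^2$, so it is even in every variable $a_f$. Negating one variable therefore sends $b_\tau$ to $\pm b_\tau$. If two different triples occurred in $b_\tau$, negating a pair contained in only one of them would contradict this. So $b_\tau$ is a nonzero multiple of a single $a_\rho$.

By unique factorization in $\mathbb Q[a_f^2:f]$, the three linear forms $b_e^2$, $e\subset\tau$, are multiples of the three $a_f^2$, $f\subset\rho$. Thus $b_e^2=\gamma_ea_{\theta(e)}^2$ with $\gamma_e\in\mathbb Q\setminus\{0\}$, for a map $\theta$ on pairs that sends triangles to triangles. It is a bijection because $B$ is generic.

Two pairs meet exactly when they lie in a common triangle, so $\theta$ is an automorphism of the line graph of the complete graph on $[n]$. For $n\ge5$, every such automorphism is induced by a permutation of $[n]$ [12]. Relabel $B$ so that $\theta$ is the identity. The first equation in (6) then forces $\pi S=S$ for every $S$, and Theorem 1(a) applies. ∎

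## C Formal Proof: Sharpness

Identify real hollow matrices with $\mathbb R^d$, and define
$$\mu(B)=\big(-\lambda_{\min}(B_S)\big)_{S\in\mathcal H}.$$
This map is continuous and semialgebraic. Near a generic point it is analytic and algebraic over $\mathbb Q$. Its Jacobian has constant rank there, equal to the transcendence degree of its values at that point. Let $A=C-I$ and $y=\mu(A)$, and let $r$ be the transcendence degree of $\mathbb Q(y)$.

#### Step 1: Too Few Independent Values

If $r<d$, the fiber of $\mu$ near $A$ is a manifold of positive dimension. Since $C$ is generic, it is positive definite, so nearby points of this fiber give correlation matrices. Equivalence classes are finite, so there are infinitely many inequivalent solutions. This proves Theorem 2(a), and also (b) when $r<d$.

#### Step 2: A Parity Argument

Suppose $r=|\mathcal H|=d$. Then $\mathcal H$ covers every pair. Interlacing gives
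$$\mu_S(B)\ge|b_e|\qquad(e\subseteq S),\tag{7}$$
so $\mu$ is proper. Every preimage of $y$ is generic, so $\mu$ is a local diffeomorphism at each of them. In particular, the fiber is finite.

The group $\Gamma=\{\pm1\}^n/\{\pm1\}$ acts by sign changes and preserves $\mu$. Let $Z$ be the set of points with nontrivial stabilizer. It is a finite union of subspaces of codimension at least $n-1\ge2$. Hence $\mu(Z)$ is closed and semialgebraic of dimension at most $d-2$, and $Y=\mathbb R^d\setminus\mu(Z)$ is connected. Also $y\in Y$, since $Z$ contains no generic point. We obtain a proper continuous map
$$\bar\mu:\mu^{-1}(Y)/\Gamma\longrightarrow Y$$
between $d$-manifolds without boundary.

Such a map with connected target has a mod-two degree. It equals the parity of the number of preimages of any point at all of whose preimages the map is a local homeomorphism [13]. By (7), points with a negative coordinate lie in $Y$ and have no preimage, so the degree is zero. The fiber over $y$ therefore contains an even number of classes. Hence it contains some $B\not\sim A$.

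#### Step 3: Positive Definiteness

If every $y_S<1/(n-1)$, then (7) makes $I+B$ strictly diagonally dominant. So $I+B$ is a correlation matrix.

If $\mathcal H$ consists of all groups of size $k=n-2$, sum the inequalities $B_S\succeq-y_SI_S$, with each matrix padded by zeros. This gives
$$\binom{n-2}{k-2}B\succeq-\binom{n-1}{k-1}\big(\max_Sy_S\big)I.$$
Thus $I+B$ is positive definite whenever $\max_Sy_S<(k-1)/(n-1)=(n-3)/(n-1)$. ∎
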